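# Designing Cascades for Diffusion Network Recovery: Existence, Hardness & the Sample Cost of Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Daneshmand, Gomez-Rodriguez, Song and Schölkopf (2014) showed that $O(d^3\log N)$ cascades recover a diffusion network with $N$ nodes and in-degree $d$, under conditions led by an incoherence condition. Incoherence depends on the *design*, that is, on the source distribution and the observation window. Does some design always achieve it? Can such a design be found efficiently? How many cascades can it cost?

The first two questions were left open there. We show that a short window always works if all pairs of nodes share one hazard shape. With exponential transmissions and a single power-law edge, there may be no incoherent design. In that setting, finding a design that is incoherent at every node is NP-hard, even for networks of depth two and in-degree five that are promised to have one with constant margin. For purely exponential networks of this shape and an unbounded window, existence is complete for the existential theory of the reals. In both settings we construct networks that have incoherent designs, but for which every estimator needs $2^{2^{\Omega(N)}}$ cascades under every such design. From uniform sources, $O(N^2\log N)$ cascades recover the same networks.

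## 1. Introduction

What a set of cascades reveals about a hidden network depends on where the cascades start and how long they are watched. Daneshmand et al. (2014) made this dependence explicit for $\ell_1$-regularized maximum likelihood. Their guarantee assumes that the Hessian of the likelihood is incoherent, and for chains, trees and stars they describe source distributions that make it so.

This suggests a way to strengthen their theorem. If a suitable design always existed, could be computed, and kept the cascades informative, then incoherence would only be an instruction for collecting data. The guarantee would apply to every network. Their conclusions ask whether such a design exists for arbitrary pairwise likelihoods, and whether it can be found efficiently. We show that each of the three hopes fails.

**Overview of results.** With one hazard shape for all pairs, uniform sources and a short window are always incoherent. With two shapes, a five-node network has no incoherent design (Theorem 1).

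Our main results concern one design that must serve all nodes, in networks of depth two and in-degree at most five. We show that incoherence can impose systems of quadratic inequalities on the source probabilities. This has three consequences.

- For exponential transmissions and an unbounded window, deciding whether an incoherent design exists is $\exists\mathbb R$-complete (Theorem 2).
- With one power-law edge and a freely chosen window, finding one is NP-hard, even if a design with constant margin and nearly uniform sources exists (Theorem 3).
- In either setting, incoherence can force a doubly exponential number of cascades on every estimator (Theorem 4). In the first setting, with rates of bounded bit length, this order is tight (Proposition 5).

**Related work.** The closest work is Daneshmand et al. (2014) and its journal version (Gomez-Rodriguez et al., 2016). Pouget-Abadie and Horel (2015) replace incoherence by a restricted eigenvalue assumption in discrete time. Netrapalli and Sanghavi (2012) and Park and Honorio (2016) prove lower bounds of order $d\log(N/d)$. Abrahao et al. (2013) prove an $\Omega(Nd/\log^2 d)$ bound for uniform sources. They also introduce First-Edge, which reports the first transmission of each cascade. These bounds fix the sampling process, whereas ours holds for every incoherent one. We know of no earlier answer to the design question.

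Certifying the restricted isometry, nullspace or restricted eigenvalue property of a given matrix is NP-hard (Bandeira et al., 2013; Tillmann and Pfetsch, 2014; Dobriban and Fan, 2016). Those properties quantify over supports. Here the supports are known and have size at most five, so the difficulty lies in choosing the design.

We use the hardness of realizing order types (Mnëv, 1988; Shor, 1991). Repeated squaring is the classical source of doubly exponential solutions, as in Khachiyan's example for semidefinite programs and in Goodman et al. (1989). Carrying out arithmetic in a small neighborhood of one point is also a known device (Miltzow and Schmiermann, 2021). Our contribution is to realize this arithmetic through the incoherence condition.

## 2. Continuous-Time Diffusion Model

### 2.1 Cascade generative process

We use the model of Gomez-Rodriguez et al. (2011). Each ordered pair $(j,i)$ has a rate $\alpha_{ji}\ge0$ and a locally integrable *kernel* $\varphi_{ji}\ge0$ that vanishes on $(-\infty,0]$. The edges are the pairs with positive rate. Edge delays are independent, with hazard $\alpha_{ji}\varphi_{ji}(\tau)$. For $\tau>0$, the exponential kernel is $1$, the Rayleigh kernel is $\tau$, and the power-law kernel with cutoff $\delta>0$ is $\tau^{-1}\mathbf 1[\tau>\delta]$.

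A source $s$ is drawn with probability $P_s$. The infection time $t_i$ is the shortest total delay from $s$ to $i$, and it is observed if it is finite and at most $T$. We call a node without parents a *root*, and we write $P(U)=\sum_{s\in U}P_s$.

### 2.2 Hessian of the likelihood

Fix a node $i$ with parent set $S\neq\emptyset$. If $i$ is infected within the window and is not the source, put

$$X_z=\frac{\varphi_{zi}(t_i-t_z)}{\sum_{j\in S}\alpha_{ji}\varphi_{ji}(t_i-t_j)}\qquad(z\ne i).$$

Otherwise put $X=0$. Hazards are linear in the rates, so the population Hessian of the negative log-likelihood at the true rates is $Q=\mathbb E[XX^\top]$. For a non-parent $z$, let

$$\beta^z=Q_{SS}^{-1}Q_{Sz}.$$

This is the least squares coefficient vector of $X_z$ on $X_S$.

Suppose all kernels into $i$ are exponential. The *pattern* of an observed infection of $i$ is the set $\sigma$ of parents infected before it. Then $\beta^z$ minimizes

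$$\sum_\sigma w_\sigma\Big(q_\sigma-\sum_{j\in\sigma}\beta_j\Big)^2,\qquad w_\sigma=\frac{\Pr(\sigma)}{(\sum_{j\in\sigma}\alpha_{ji})^2},\quad q_\sigma=\Pr(t_z<t_i\mid\sigma).\tag{1}$$

In particular, if all patterns are singletons, then

$$\beta^z_j=q_{\{j\}}.\tag{2}$$

## 3. Cascade Design Problem

A *design* is a pair $(P,T)$ with $T\in(0,\infty]$. It is *incoherent* if, at every node with parents, $Q_{SS}$ is invertible and $\|\beta^z\|_1<1$ for all non-parents $z$. These are Conditions 1 and 2 of Daneshmand et al. (2014), imposed at every node. The *margin* of the design is the minimum of $1-\|\beta^z\|_1$. Its $C_{\min}$ is the smallest eigenvalue of any of the matrices $Q_{SS}$.

The designer is given the whole network, which only strengthens our negative results. A network is *shallow* if it is acyclic, every directed path has at most two edges, all in-degrees are at most five, and all edge rates lie in $[1,4]$. We study two settings.

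- **Setting I.** All kernels are exponential, and $T=\infty$.
- **Setting II.** One edge has a power-law kernel, all other pairs are exponential, and the designer chooses $T$.

Setting II is a special case of the question of Daneshmand et al. Below, $c$ denotes a positive absolute constant.

## 4. Existence

*Does every network have an incoherent design?* It does if there is one kernel, and it need not if there are two.

**Theorem 1.**

(a) *Suppose all pairs share a kernel $\varphi$ and all edge rates lie in $[a_-,a_+]$. Then uniform sources give margin at least $1/2$ for every $T$ such that*
$$0<\kappa:=\int_0^T\varphi\le \frac{a_-}{6N^3a_+^2}.$$

(b) *In Setting II there is a five-node network with a node at which the condition fails for every design.*

*Proof.* (a) Write $\varphi_j=\varphi(t-t_j)$. Until $i$ is infected, its hazard is $h=\sum_{j\in S}\alpha_{ji}\varphi_j$. Hence
$$Q_{zj}=\mathbb E\int_0^{t_i\wedge T}\frac{\varphi_z\varphi_j}{h}\,dt,$$
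with $0/0=0$. Let $j\in S$ and $z\ne j$. The integral is at most $\kappa/a_-$. It vanishes unless some transmission occurs by time $T$, which has probability at most $Na_+\kappa$. Thus $Q_{zj}\le Na_+\kappa^2/a_-$.

Let $R\le Na_+$ be the total rate out of $j$. Cascades whose first transmission is $j\to i$ give
$$Q_{jj}\ge\frac1{N\alpha_{ji}^2}\cdot\frac{\alpha_{ji}}R(1-e^{-R\kappa})\ge\frac{\kappa}{2Na_+}.$$
So $Q_{zj}\le Q_{jj}/(3N)$, and $Q_{SS}$ is strictly diagonally dominant. The equations for $\beta^z$ give $|\beta_j^z|\le(1+\|\beta^z\|_1)/(3N)$. Summing over $j$ gives $\|\beta^z\|_1\le1/2$.

(b) Take exponential edges $a\to i$ and $b\to i$ of rate $1$, and $a\to k$ and $b\to k$ of rate $4$. Add a power-law edge $f\to i$ with rate and cutoff $1$. At $i$, the matrix $Q_{SS}$ is diagonal, and it is invertible only if $P_a,P_b,P_f>0$ and $T>1$. In that case
$$\beta_a^k=\beta_b^k=1-\frac{1-e^{-5T}}{5(1-e^{-T})}>\frac23.\qquad\square$$

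**Remarks.** Part (a) explains our two settings. To rule out a very short window, one must either prescribe the window or allow a second kernel. This is the only use we make of the power-law edge.

## 5. Computational Complexity

*Can an incoherent design be found efficiently when there is one?* Not unless $\mathrm P=\mathrm{NP}$. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals.

**Theorem 2.** *In Setting I, deciding whether a shallow network with rational rates has an incoherent design is $\exists\mathbb R$-complete.*

Hardness persists when the window is free and no fine precision is needed.

**Theorem 3.** *For shallow networks in Setting II, it is NP-hard to distinguish the following cases.*

1. *Some design with a finite window has margin at least $c$, $\min_sP_s\ge c/N$ and $C_{\min}\ge c/N$.*
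2. *No design is incoherent.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs the rational source distribution of an incoherent design for every network in case 1.*

## 6. Sample Complexity

*If an incoherent design is handed to us, how many cascades might we need?* The condition itself can force the design to starve part of the network of data.

**Theorem 4.** *In each of Settings I and II, and for each of (a) and (b) below, the following holds for infinitely many $N$. There are shallow $N$-node networks $G$ and $G'$ that differ in one edge and have the same nonempty set of incoherent designs. Under every such design, every estimator using $n$ cascades errs with probability at least $1/4$ on $G$ or on $G'$, provided that:*

(a) *$n\le 2^{2^{cN}}$;*

(b) *$n\le2^{cN}$. In this case $G$ also has a design of margin at least $c$.*

The double exponential cannot be increased in Setting I.

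**Proposition 5.** *In Setting I, consider shallow networks with rational rates of bounded bit length, a class that contains those of Theorem 4(a). If an incoherent design exists, then one exists with $\min_sP_s\ge2^{-2^{O(N)}}$. Under it, First-Edge recovers the network with high probability from $2^{2^{O(N)}}$ cascades.*

**Remarks.** The networks of Theorem 4 are easy to learn without incoherence. With uniform sources and $T=\infty$, each edge is the first transmission with probability at least $1/(4N^2)$. First-Edge therefore succeeds with high probability from $O(N^2\log N)$ cascades.

Theorem 4 does not contradict the $O(d^3\log N)$ bound, whose constant depends on $C_{\min}$ and the margin. It shows that no choice among incoherent designs, and no change of estimator, makes that constant polynomial in $N$, even for $d=5$.

In Setting II, the cutoff is an absolute constant in Theorems 3 and 4(b). In Theorem 4(a) it grows with $N$.

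### 6.1 Outline of Analysis

We reduce quadratic inequalities to two elementary constraints, and then realize each constraint by a small network. The constraints are in positive variables:

$$\text{sum:}\quad\sum_{y\in W}y<x_1+x_2\quad(|W|\le3),\qquad\qquad \text{ratio:}\quad\frac{y}{x_1+x_2}+\frac{y'}{x_1'+x_2'}<1.$$

We assume that every variable occurs in some constraint, and use the following terms.

- A system is *simple* if the variables within each constraint are distinct and any two constraints share at most one variable.
- A solution has *slack* $\mu$ if each left side is at most $1-\mu$ times the right side.
- A solution is *balanced* if the variables of each constraint can be divided by a common factor so that the $x$'s lie in $[0.99,1.01]$ and the $y$'s are at most $1.01$.

The first step is algebraic (proven in Appendix A).

**Lemma 6.** *Let $\Phi$ consist of $R\ge1$ inequalities $A(\xi)B(\xi)<C(\xi)$ involving real unknowns $\xi_1,\dots,\xi_m$. Here $A,B,C$ are homogeneous integer linear forms whose coefficients have absolute sum at most $K$. In time polynomial in $m,R,K$, one can construct a simple system $\Psi$ of size $O(m+KR)$, with variables including $o,a_1,\dots,a_m$, such that:*

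(a) *For every positive solution of $\Psi$, the vector $\xi_j=a_j/o-1$ solves $\Phi$.*

(b) *Suppose $\|\xi\|_\infty\le1/(1000K)$ and $C-AB\ge\zeta>0$ in every inequality. Then $\Psi$ has a solution with $o=1$, $a_j=1+\xi_j$, all values in $[0.99,1.01]$, and slack $\zeta/(10^4K)$.*

Next, given a simple system $\Psi$ and $\gamma\in[0,1/100]$, we build an exponential network $G(\Psi,\gamma)$. Each variable becomes a root. Put
$$b=1-\gamma,\qquad \rho=\frac{4(49b+1)}{77b-4}\in(2,3).$$

A *block* on disjoint sets of roots $U=\{x_1,x_2\}$ and $W$ has three new nodes:

- a *hub* $g$, with an edge of rate $4$ from every root in $U\cup W$;
- a *tester* $i$, with edges of rate $3$ from $x_1$ and $x_2$, and of rate $1$ from $g$;
- a *probe* $k$, with an edge of rate $\rho$ from $g$.

The *gadget* of a sum constraint is one block. The gadget of a ratio constraint has blocks on $(\{x_1,x_2\},\{y\})$ and $(\{x_1',x_2'\},\{y'\})$, with hubs $g$ and $g'$, and three further nodes:

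- a new root $e$;
- a node $j$, with edges of rate $1$ from $g$, $g'$ and $e$;
- a node $l$, with edges of rate $4$ from $y$ and $y'$, and of rate $11/9$ from $e$.

The resulting network is shallow and has size linear in that of $\Psi$.

The designer may start cascades at auxiliary nodes, so we must prevent this from defeating the constraints. The probe does so. Its coefficients on $x_1$ and $x_2$ are negative, and moving mass to the hub increases their size. As a result, incoherence bounds the mass of the hub from above. This gives the following lemma (proven in Appendix B).

**Lemma 7.** *For each $\gamma>0$ there is an integer $T_0(\gamma)$ with the following property. Let $(P,T)$ be incoherent for $G(\Psi,\gamma)$, where either $T=\infty$ and $\gamma\ge0$, or $\gamma>0$ and $T\ge T_0(\gamma)$. Then the masses of the variable roots are a positive solution of $\Psi$. Every sum constraint holds even with its right side multiplied by $1-\gamma/2$.*

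Conversely, no other pair of nodes imposes an unwanted constraint (proven in Appendix C).

**Lemma 8.** *Suppose $\Psi$ has a balanced solution with slack $\mu\in(0,1/100]$, and $\gamma\le\mu/4$. Then some $P$ has margin at least $c\mu$ on $G(\Psi,\gamma)$, for $T=\infty$ and for all sufficiently large finite $T$. If all values of the solution lie in $[0.99,1.01]$, then also $\min_sP_s\ge c\mu/N$ and $C_{\min}\ge c\mu/N$.*

To pass to Setting II, take $\gamma>0$ and add a disjoint power-law edge with rate $1$ and cutoff $T_0(\gamma)$. Call the result $G^+(\Psi,\gamma)$. Invertibility at the head of this edge forces $T>T_0(\gamma)$, and no cascade meets both parts of the network. So the conclusion of Lemma 7 holds for **every** incoherent design of $G^+$. Lemma 8 also carries over, by giving each new node mass of order $1/N$ and taking $T\ge2T_0(\gamma)$.

Theorems 2–4 now follow from suitable choices of the system (Appendices D–F).

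## 7. Conclusions

The incoherence assumption of Daneshmand et al. cannot in general be removed by choosing how cascades are sampled. A suitable design may not exist, may be NP-hard to find, or may raise the sample complexity from polynomial to doubly exponential. These results concern the condition. They do not say that regularized likelihood must fail whenever it is violated.

Some questions remain. We prove $\exists\mathbb R$-completeness only for the unbounded window. Our hardness results also require one design for all nodes, and the complexity for a single node of large in-degree is open.

## A. Proof of Lemma 6

**Linear forms.** For a form $D$, put $[D]=o+D(a_1-o,\dots,a_m-o)$, so that $[D]=o(1+D(\xi))$. For $D\in\{A,\,B,\,B-A-C\}$ we can write
$$[D]=o+\sum_{s=1}^L(u_s-u_s'),\qquad 1\le L\le3K,$$
where each $(u_s,u_s')$ is $(a_j,o)$, $(o,a_j)$ or $(o,o)$. Set $y_0=o$ and introduce new variables $y_1,\dots,y_L$. The sum constraints
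$$y_{s-1}+u_s<y_s+u_s'$$
force $y_L>[D]$. The reversed constraints force $y_L<[D]$.

**Products.** For each inequality of $\Phi$, use such chains to create $y>[A]$, $y'>[B-A-C]$ and $x<[B]$. Impose
$$\frac y{o+o}+\frac{y'}{x+x}<1.$$
In a positive solution we have $[B]>x>0$, and the left side exceeds
$$\frac{1+A}2+\frac{1+B-A-C}{2(1+B)}=1-\frac{C-AB}{2(1+B)}.\tag{3}$$
Hence $AB<C$.

**Comparisons.** We can enforce $y<x$ by five sum constraints. Take the tournament on $\mathbb Z_5$ with arcs $r\to r+1$ and $r\to r+2$. Put a new variable on every arc except $0\to1$. That arc counts as $y$ at its tail and as $x$ at its head. At each vertex, require the outgoing sum to be less than the incoming sum. Adding the five constraints gives $y<x$.

Conversely, suppose $x-y=\Delta>0$. Give the arcs $r\to r+2$ the value $y$, and give $r\to r+1$ the value $x-r\Delta/5$ for $r=1,\dots,4$. Each constraint then holds with difference $\Delta/5$.

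**Simplicity.** Replace each occurrence of a variable $u$ in the chain and ratio constraints by a fresh copy $\tilde u$. For an occurrence on the left of a sum or in a numerator, add the comparison $u<\tilde u$. For any other occurrence, add $\tilde u<u$. The new system implies the old one, which proves (a).

Two constraints of one comparison share at most one arc. Each of them contains at most one variable that occurs outside that comparison. The rewritten constraints have pairwise disjoint sets of variables. So the system is simple.

**Proof of (b).** Note that $\zeta<0.002$, and put $\nu=\zeta/(100K)$. Give the $s$-th variable of a chain its exact partial sum plus $s\nu$, or minus $s\nu$ in a reversed chain. Shift each copy by $\nu/8$ in the required direction, and fill in the comparisons as above. The partial sums are within $0.003$ of $1$, so all values lie in $[0.99,1.01]$.

Chain constraints hold with difference at least $\nu/2$, and comparison constraints with difference $\nu/40$. Both therefore have slack at least $\nu/100$.

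The value (3) is at most $1-\zeta/3$. Each variable of a ratio constraint is within $0.04\zeta$ of its exact value. On $[0.99,1.01]^6$, the gradient of the left side has $\ell_1$-norm below $3$. So ratio constraints have slack at least $\zeta/5$. $\square$

## B. Proof of Lemma 7

Every variable root is a parent of a hub and is infected only when it is the source. Invertibility therefore forces it to have positive mass.

**A block with $T=\infty$.** Put $M=P(W)+P_g$, and consider the tester $i$. From a source $x\in U$, the pattern is $\{x\}$ with probability $3/7$ and $\{x,g\}$ with probability $4/7$. From a source in $W\cup\{g\}$, it is $\{g\}$. The weights in (1) are thus $P_x/21$, $P_x/28$ and $M$.

Minimizing (1) over $\beta_x$ leaves the term $P_x(q_{xg}-q_x-\beta_g)^2/49$. So for any non-parent,

$$\beta_x=\frac{4q_x+3(q_{xg}-\beta_g)}7,\qquad \beta_g=\frac{49Mq_g+\sum_{x\in U}P_x(q_{xg}-q_x)}{49M+P(U)}.\tag{4}$$

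For the probe, $q_x=0$, $q_{xg}=v:=\rho/(\rho+4)$ and $q_g=w:=\rho/(\rho+1)$. Put $\lambda=49M/(49M+P(U))$. Then $\beta_g=v+\lambda(w-v)$ and $\beta_x=-\frac37\lambda(w-v)$. Hence

$$\|\beta^k\|_1=\beta_g-\beta_{x_1}-\beta_{x_2}=v+\tfrac{13}7\lambda(w-v).\tag{5}$$

This is below $1$ exactly when
$$\lambda<\frac{28(\rho+1)}{39\rho}=\frac{49b}{49b+1},$$
that is, when $M<(1-\gamma)P(U)$.

**A block with finite $T$.** The patterns are the same, and the same minimization gives
$$\beta_x=\theta_T(v_T-\beta_g),\qquad \beta_g=\frac{H_Tv_TP(U)+p_Tw_TP(W)+p_T'w_T'P_g}{H_TP(U)+p_TP(W)+p_T'P_g}.$$
The quantities indexed by $T$ depend only on $T$ and $\gamma$. As $T\to\infty$,
$$\theta_T\to\tfrac37,\quad H_T\to\tfrac1{49},\quad v_T\to v,\quad w_T,w_T'\to w,\quad p_T,p_T'\to1.$$

Incoherence implies $\beta_g-\beta_{x_1}-\beta_{x_2}<1$. Equivalently, $\beta_g<r_T:=(1+2\theta_Tv_T)/(1+2\theta_T)$, or
$$p_T(w_T-r_T)P(W)+p_T'(w_T'-r_T)P_g<H_T(r_T-v_T)P(U).$$
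The threshold for $\lambda$ above lies in $(0,1)$, so $v<r_\infty<w$. The three coefficients therefore have positive limits, and the limiting inequality is $M<(1-\gamma)P(U)$. Thus, for $\gamma>0$ and $T$ large in terms of $\gamma$ alone,

$$M<(1-\gamma/2)P(U).\tag{6}$$

Inequality (6) also holds for $T=\infty$ and every $\gamma\ge0$. Since $P(W)\le M$, this settles the sum constraints.

**Ratio constraints.** Let $F=P(U)+M$ be the mass of the sources that reach $g$, and define $F'$ likewise. The patterns at $j$ are singletons, so (2) gives

$$\|\beta^l\|_1\ge\pi_T\Big(\frac{P_y}F+\frac{P_{y'}}{F'}\Big)+\pi_T',\tag{7}$$

with equality for $T=\infty$. Here $\pi_T$ and $\pi_T'$ are the probabilities of $t_l<t_j\le T$ from the sources $y$ and $e$. Their limits are $1-\frac12\cdot\frac15=\frac9{10}$ and $\frac{11}{20}$.

By (6), $F<(2-\gamma/2)P(U)$, and similarly for $F'$. Incoherence at $j$ therefore implies
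$$\frac{P_y}{P(U)}+\frac{P_{y'}}{P(U')}<(2-\gamma/2)\frac{1-\pi_T'}{\pi_T}.$$
At $T=\infty$ the right side is $1-\gamma/4$. For $\gamma>0$, it is at most $1$ once $T$ is large in terms of $\gamma$. $\square$

## C. Proof of Lemma 8

Give each variable root its value in the solution. Give each hub the mass that makes $M=(1-\mu/2)P(U)$. This mass is at least $\mu P(U)/2$. Give all other nodes mass $1$, and normalize. We first take $T=\infty$.

The ancestors of a node lie in its own gadget, and its coefficients depend only on the ratios of their masses. When checking a gadget, we may therefore assume that its $x$'s lie in $[0.99,1.01]$ and its $y$'s are at most $1.01$. Then $49M+P(U)>98$ and $F>3.9$. We use two further facts.

1. By simplicity, among the nodes of one gadget, only a single shared root can reach a given node of another gadget.
2. A cascade infects at most one root. Consequently, the hazard of any node is at most $4$ at all times.

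**Nodes other than testers.** Their patterns are singletons, so (2) applies. By fact 1 and inspection of the gadget, there are only three cases in which a non-parent has more than one nonzero coefficient.

| Node | Non-parent | $\ell_1$-norm |
|---|---|---|
| hub $g$ | its tester $i$ | $\frac37+\frac37=\frac67$ |
| $l$ | $j$ | $\frac1{10}+\frac1{10}+\frac9{20}=\frac{13}{20}$ |
| $j$ | $l$ | at most $\frac9{10}\cdot\frac{1-\mu}{2-\mu/2}+\frac{11}{20}\le1-\frac\mu5$, by (7) |

Now suppose $z$ has just one nonzero coefficient. If $z$ is a root, that coefficient is $P_z/F<0.3$. Otherwise $z$ is not an ancestor of the node, because the network has depth two. Any source that reaches the node does so along at most two edges, each of rate at least $1$. By fact 2 and the Markov property, the node is infected before $z$ with probability at least $(1/5)^2$. So the coefficient is at most $24/25$.

**Testers.** The non-parents reachable from the hub are the probe $k$ and, in a ratio gadget, the node $j$.

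For $k$, the norm (5) equals $1$ at $M/P(U)=1-\gamma$. Its derivative in $M/P(U)$ is at least an absolute constant on $[0,1]$. Our choice has $M/P(U)\le1-\gamma-\mu/4$, so the norm is at most $1-c\mu$.

For $j$, formula (5) applies with $v=1/5$ and $w=1/2$. It gives a norm below $0.76$.

Any other non-parent $z$ is reachable from at most one source in $U\cup W$, possibly $z$ itself. If there is no such source, then $\beta^z=0$. Two cases remain.

- *The source is $y\in W$.* Then $q_x=q_{xg}=0$ and $q_g\le P_y/M$. By (4),
$$\|\beta^z\|_1\le\frac{91P_y}{49M+P(U)}<0.94.$$

- *The source is $x\in U$.* Given this source, $t_z$ is independent of the delays into $g$ and $i$, and it stochastically dominates $\mathrm{Exp}(4)$. Given the pattern, $t_i$ is distributed as $\mathrm{Exp}(7)$ or as an independent sum $\mathrm{Exp}(7)+\mathrm{Exp}(4)$. So $q_x,q_{xg}\le1-\frac7{11}\cdot\frac12=\frac{15}{22}$, and all other $q$'s vanish. By (4), $|\beta_g|\le1.01/98$ and
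$$\|\beta^z\|_1\le\tfrac{15}{22}+\tfrac{13}7|\beta_g|<0.71.$$

This proves the margin bound. If all values lie in $[0.99,1.01]$, every normalized mass is at least $c\mu/N$. At every node, each singleton pattern then has weight at least $c\mu/N$. Since $Q_{SS}=\sum_\sigma w_\sigma\mathbf 1_\sigma\mathbf 1_\sigma^\top$, the same bound holds for $C_{\min}$.

Finally, for fixed $P$ the matrices $Q$ converge as $T\to\infty$, by bounded convergence. Halving $c$ covers all large finite windows. $\square$

## D. Proof of Theorem 2

**Membership.** We have $Q=\sum_sP_sQ^{(s)}$, where $Q^{(s)}$ is the Hessian for source $s$. The entries needed for a pair $(i,z)$ depend only on $i$, $z$ and their ancestors, which number at most $62$ nodes in total. They are rational and can be computed in polynomial time from a Markov chain of bounded size. Introduce real variables for $P$, for the inverses of the matrices $Q_{SS}$, and for upper bounds on the numbers $|\beta_j^z|$. Incoherence becomes an existential formula of polynomial size.

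**Hardness.** The following problem is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Given a nonzero sign for each triple of labels, decide whether there are points in the plane whose triples have these orientations.

Each orientation condition has the form $A_1B_1<A_2B_2$, where the four forms are differences of coordinates. With a new unknown $\omega$ for each triple, it becomes
$$A_1B_1<\omega,\qquad(-A_2)B_2<-\omega.$$
Let $\Phi$ be the resulting system, which has $K=2$, and let $\Psi$ be given by Lemma 6.

If $G(\Psi,0)$ has an incoherent design, then Lemmas 7 and 6(a) give a solution of $\Phi$. Conversely, a solution of $\Phi$ remains one when the coordinates are multiplied by $s>0$ and the $\omega$'s by $s^2$. For small $s$, Lemmas 6(b) and 8 give an incoherent design. $\square$

## E. Proof of Theorem 3

It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be two-colored with no monochromatic edge (Lovász, 1973). Given a hypergraph with at least one edge, take an unknown $\xi_u$ for each vertex and one further unknown $\omega$. Let $\Phi$ consist of
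$$(-\xi_u)\xi_u<-\omega\quad\text{for each vertex }u,\qquad(\xi_u+\xi_v+\xi_w)^2<9\omega\quad\text{for each edge }\{u,v,w\}.$$
In any solution, $\omega>0$ and $|\xi_u|>\sqrt\omega$, while each edge sum has absolute value below $3\sqrt\omega$. So the signs of the $\xi_u$ form a proper coloring.

Conversely, a proper coloring gives the solution $\xi_u=\pm10^{-4}$, $\omega=10^{-8}/2$. It satisfies the hypotheses of Lemma 6(b) with $K=9$ and $\zeta=10^{-8}/2$. The resulting slack $\mu$ is a rational absolute constant.

The reduction outputs $G^+(\Psi,\mu/4)$. If the hypergraph is colorable, Lemma 8 places this network in case 1. For any incoherent design, Lemmas 7 and 6(a) show that the signs of $P_{a_u}-P_o$ form a proper coloring. So an uncolorable hypergraph gives case 2.

Finally, suppose a polynomial-time algorithm finds designs in case 1. We could run it for its time bound, read off these signs, and check the coloring. This would decide colorability. $\square$

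## F. Proof of Theorem 4

In each part we construct a simple system with a variable $\eta$ that is forced to be small. This variable occurs only once, on the left of a sum constraint.

**Part (a).** Let $\Phi$ say that
$$2\xi_0^2<\xi_0,\qquad 0<\xi_{s+1}<\xi_s^2\quad(0\le s<r).$$
These inequalities have the form required by Lemma 6, with $K=2$. They imply $0<\xi_r<2^{-2^r}$. They are solved by $\xi_0=10^{-4}$ and $\xi_{s+1}=\xi_s^2/2$.

To the system of Lemma 6, add the constraint
$$\eta+o+o<a_r+o.$$
Replace its four occurrences other than $\eta$ by copies, as in Appendix A. The resulting system $\Psi$ is simple and has size $O(r)$.

The solution from Lemma 6(b) extends to $\Psi$ with $\eta=\xi_r/2$, because the four copy shifts total $\nu/2<\xi_r/2$. It is balanced and has some slack $\mu\in(0,1/100]$. Use $G(\Psi,0)$ in Setting I and $G^+(\Psi,\mu/4)$ in Setting II. Incoherent designs exist by Lemma 8. By Lemmas 7 and 6(a), every one of them satisfies
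$$P_\eta<P_{a_r}-P_o<2^{-2^r}.$$

**Part (b).** Let $\Psi$ consist of the comparisons $u_{s+1}<u_s$ for $0\le s<r$, each built as in Appendix A, and put $\eta=u_r$. The values $u_s=0.999^s$ extend to a balanced solution with slack $\mu=10^{-4}$. Put $\gamma=\mu/4$, and use $G(\Psi,\gamma)$ or $G^+(\Psi,\gamma)$. Lemma 8 gives a design with constant margin.

For any incoherent design, add the five strengthened sum constraints that Lemma 7 gives for one comparison. This yields $P_{u_{s+1}}<(1-\gamma/2)P_{u_s}$. Hence $P_\eta<(1-\gamma/2)^r$.

**The two networks.** In either part, add an isolated node $z$ to obtain $G$. Then $N=\Theta(r)$. Obtain $G'$ by adding an exponential edge $\eta\to z$ of rate $1$. This edge changes no other infection time, so every design that is incoherent for $G'$ is incoherent for $G$.

Conversely, let a design be incoherent for $G$, so that $P_\eta>0$. We need only check $z$ and the three nodes of the block containing $\eta$.

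- At $z$, there is one parent. Each coefficient is a conditional probability that is less than one, since $\eta\to z$ may be the first transmission.
- At the hub, $z$ has one nonzero coefficient. It is less than one, since the edge from $\eta$ to the hub may fire first.
- At the tester and the probe, both $z$ and $\eta$ have $q_\sigma=0$ unless $\sigma=\{g\}$. Moreover, $z$ is infected before these nodes only if $\eta$ is. By linearity of (1) in $q$, we have $\beta^z=\theta\beta^\eta$ for some $\theta\in[0,1]$.

So the design is incoherent for $G'$ too.

Under a common design, cascades on $G$ and $G'$ can be coupled to agree unless the source is $\eta$. The laws of $n$ cascades are therefore within total variation distance $nP_\eta$. If $n\le1/(2P_\eta)$, the two error probabilities of any estimator sum to at least $1/2$. The bounds on $P_\eta$ complete the proof. $\square$

## G. Proof of Proposition 5

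A positive vector $P$ gives an incoherent design, after normalization, exactly when
$$\det Q_{SS}>0\qquad\text{and}\qquad u^\top\operatorname{adj}(Q_{SS})\,Q_{Sz}<\det Q_{SS}$$
at every node with parents, for every non-parent $z$ and every $u\in\{\pm1\}^S$. These are strict homogeneous polynomial inequalities in $P$ of degree at most five. By Appendix D, their coefficients are rationals of bounded bit length. Incoherence is an open condition, so if any incoherent design exists, then one with $P>0$ exists.

We use a result of Basu, Pollack and Roy (1996). Suppose a nonempty subset of $\mathbb R^N$ is defined by strict polynomial inequalities of degree at most $D\ge2$, with integer coefficients of bit length at most $\tau$. Then it contains a rational point whose coordinates have bit length $\tau D^{O(N)}$.

Apply this to the inequalities above together with $P>0$, and normalize. We obtain an incoherent design with $\min_sP_s\ge2^{-2^{O(N)}}$. Each edge is then the first transmission of a cascade with probability at least $\min_sP_s/(4N)$. A union bound over the edges gives the claim for First-Edge. $\square$
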